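# Line Search Filter Barrier Methods on Degenerate Problems: A Sharp Threshold for the Fraction-to-the-Boundary Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

A filter accepts steps that increase the barrier function, so it is not evident that a filter barrier method keeps away from the bounds. For the line search method of Wächter and Biegler this is known when the gradients of the active constraints are linearly independent. We ask whether a strictly feasible point is enough. For linear equality constraints, a fixed barrier parameter and the primal barrier Hessian, the answer depends on the fraction-to-the-boundary parameter $\tau$, and the threshold is exactly $1/2$.

If $\tau\le 1/2$, the iterates stay away from the bounds and have a stationary limit point. This holds for nonconvex objectives, under boundedness and curvature assumptions and a condition on the restoration phase. If $\tau>1/2$ and the filter margin $\gamma_\theta$ is at most $1/2$, there is a strictly feasible polytope with a vertex that attracts an open set of starting points, whatever the smooth objective. Along these runs every first trial step is accepted and the barrier function tends to $+\infty$. For $\tau=0.99$ we give a failing run on a linear program with five variables. With a nonlinear constraint that satisfies the Mangasarian–Fromovitz condition, failure is possible for every $\tau$ if $\gamma_\theta$ is small.

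**Keywords:** nonlinear programming – filter method – line search – barrier method – fraction-to-the-boundary rule – degeneracy – global convergence

## 1 Introduction

Filter methods, introduced by Fletcher and Leyffer [2], accept a trial point if it improves either the objective function or the constraint violation. Wächter and Biegler [12] combined this idea with a line search and a logarithmic barrier, and their method underlies the solver IPOPT [14]. A merit function with a fixed penalty parameter bounds the barrier function from above, and so keeps bounded iterates away from the bounds. A filter does not provide this protection: the barrier function may grow in every iteration, as long as the constraint violation shrinks.

The analysis in [12] assumes that the scaled constraint Jacobian has singular values bounded away from zero. This is justified there by linear independence of the active constraint gradients at all feasible points, including those on the boundary. The journal version [13] proves that the iterates stay away from the bounds, given linear independence at the feasible limit points and a condition on the restoration phase. Neither result rules out convergence to a degenerate vertex of a polytope.

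The barrier function is infinite on the boundary, so one would expect degeneracy there to be harmless once a strictly feasible point exists. We show that for linear constraints this depends on a parameter that is unrestricted in [12, 13], namely the fraction $\tau\in(0,1)$ of the distance to the boundary that a step may cover. Under the assumptions of Section 3.1, the expectation is correct for $\tau\le1/2$ (Theorem 1). For each $\tau>1/2$ and $\gamma_\theta\le 1/2$ it is false, even for linear programs and on an open set of starting points (Theorem 2). This failure differs from the one in [11], where the step sizes tend to zero and the limit is infeasible. Here the step sizes exceed $1/2$ and the limit is feasible. All results concern a fixed barrier parameter and the primal barrier Hessian. We make no claim about the primal-dual steps of [14].

The closest earlier work concerns the affine scaling algorithm, a feasible descent method for linear programming. Tsuchiya and Muramatsu [8] proved its convergence for step fractions up to $2/3$, and Hall and Vanderbei [3] showed that its dual estimates need not converge beyond this value. Mascarenhas [4] found non-optimal limits for the fraction $0.999$, and Terlaky and Tsuchiya [6] lowered this to about $0.91$. Vanderbei [9] exhibited failure on a semi-infinite problem. We borrow the use of local logarithmic potentials from [8], and the reduction of a homogeneous iteration to Newton's method on a cross section from [6]. The example in Section 5.1 is modeled on [4, 6]. Our use of widely separated weights is akin to the layered least squares of [10].

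Section 2 states the algorithm. Section 3 proves convergence for $\tau\le1/2$, and Section 4 constructs the counterexamples for $\tau>1/2$. Section 5 gives two explicit examples, the second with a nonlinear constraint.

*Notation.* We write $x^{(i)}$ for the components of $x$, $\underline x:=\min_i x^{(i)}$, $X:=\operatorname{diag}(x)$, and $e$ for the vector of ones. Norms are Euclidean, except that any fixed norm may be used in the definition of $\theta$ below. For a $2\pi$-periodic function $P$, its mean is $\langle P\rangle$, and $\hat P_j:=\langle Pe^{-ij\psi}\rangle$.

## 2 The Line Search Filter Barrier Method

Consider the problem of minimizing $f(x)$ subject to $c(x)=0$ and $x\ge0$. For fixed $\mu>0$ its barrier problem is

$$\min\ \varphi_\mu(x):=f(x)-\mu\sum_i\ln x^{(i)}\quad\text{s.t.}\quad c(x)=0. \tag{1}$$

Let $\theta(x):=\|c(x)\|$ and $\theta_k:=\theta(x_k)$, and let $A_k$ be the Jacobian of $c$ at $x_k>0$. The search direction solves

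$$\begin{bmatrix}H_k&A_k^T\\ A_k&0\end{bmatrix}\begin{pmatrix}d_k\\ \lambda_k^+\end{pmatrix}=-\begin{pmatrix}\nabla\varphi_\mu(x_k)\\ c(x_k)\end{pmatrix},\qquad H_k=W_k+\mu X_k^{-2}. \tag{2}$$

Here $W_k$ is the Hessian of the Lagrangian of the original problem, or a symmetric approximation of it. The fraction-to-the-boundary rule is

$$\alpha_k^{\max}:=\max\{\alpha\in(0,1]:x_k+\alpha d_k\ge(1-\tau)x_k\}. \tag{3}$$

Put $m_k:=\nabla\varphi_\mu(x_k)^Td_k$. A trial point $x=x_k+\alpha d_k$ is tested with the switching condition, the Armijo condition, and two sufficient reduction conditions:

$$m_k<0\quad\text{and}\quad \alpha(-m_k)^{s_\varphi}>\delta\theta_k^{s_\theta}, \tag{4}$$

$$\varphi_\mu(x)\le\varphi_\mu(x_k)+\eta_\varphi\alpha m_k, \tag{5}$$

$$\text{(a) }\ \theta(x)\le(1-\gamma_\theta)\theta_k,\qquad\text{(b) }\ \varphi_\mu(x)\le\varphi_\mu(x_k)-\gamma_\varphi\theta_k. \tag{6}$$

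The minimal step size is $\alpha_k^{\min}:=\gamma_\alpha\gamma_\theta$ if $m_k\ge0$, and otherwise

$$\alpha_k^{\min}:=\gamma_\alpha\min\{\gamma_\theta,\ \gamma_\varphi\theta_k/(-m_k),\ \delta\theta_k^{s_\theta}/(-m_k)^{s_\varphi}\}.$$

**Algorithm I** ([12]). *Given:* $x_0>0$; $\tau,\gamma_\theta,\gamma_\varphi\in(0,1)$; $\gamma_\alpha\in(0,1]$; $\eta_\varphi\in(0,\frac12)$; $\delta,\theta_{\rm inc}>0$; $s_\theta>1$; $s_\varphi>2s_\theta$; $0<\tau_1\le\tau_2<1$; $\theta_{\max}\in(\theta_0,\infty]$.

1. *Initialize.* Set $\mathcal F:=\{(\theta,\varphi):\theta\ge\theta_{\max}\}$ and $k:=0$. A point $x$ is called acceptable if $(\theta(x),\varphi_\mu(x))\notin\mathcal F$.
2. *Check convergence.* Stop if $x_k$ is a KKT point of (1).
3. *Compute search direction.* Solve (2). If $\theta_k>\theta_{\rm inc}$, the algorithm may go to Step 6 instead.
4. *Line search.* Start with $\alpha=\alpha_k^{\max}$. If $\alpha<\alpha_k^{\min}$, go to Step 6. Take $\alpha_k:=\alpha$ and $x_{k+1}:=x_k+\alpha d_k$ if this point is acceptable and either (4) and (5) hold, or (4) fails and (6a) or (6b) holds. Otherwise repeat with a step size in $[\tau_1\alpha,\tau_2\alpha]$.
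5. *Augment filter.* Unless $x_{k+1}$ was accepted through (4) and (5), add the set $\{\theta\ge(1-\gamma_\theta)\theta_k,\ \varphi\ge\varphi_\mu(x_k)-\gamma_\varphi\theta_k\}$ to $\mathcal F$. Increase $k$ and go to Step 2.
6. *Feasibility restoration.* Find an acceptable $x_{k+1}>0$ that satisfies (6a) or (6b), and go to Step 5.

Step 3 incorporates Assumption (G4) of [12]. The values used in [14] are $\tau\ge0.99$ and $\gamma_\theta=10^{-5}$. We will use the following result.

**Theorem A** ([12, Theorem 2]). *Let Algorithm I generate an infinite bounded sequence. Assume that*

- *$f$, $c$ and their first derivatives are bounded and Lipschitz continuous on an open set containing the segments $[x_k,x_k+\alpha_k^{\max}d_k]$;*
- *the matrices $H_k$ are bounded, and $X_kH_kX_k$ is uniformly positive definite on the null space of $A_kX_k$;*
- *$\inf_k\sigma_{\min}(A_kX_k)>0$.*

*Then $\theta_k\to0$, and some limit point of $\{x_k\}$ is positive and is a KKT point of (1).*

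## 3 Global Convergence for $\tau\le1/2$

### 3.1 Assumptions and Preliminary Results

**Assumptions A.** *Algorithm I generates an infinite sequence in $\mathbb R^n$, $f$ is twice continuously differentiable on $\mathbb R^n$, and the following hold.*

(A1) *$c(x)=Ax-b$, where $A$ has full row rank, and $A\hat x=b$ for some $\hat x>0$.*

(A2) *The sequences $\{x_k\}$ and $\{W_k\}$ are bounded.*

(A3) *The matrices $X_kH_kX_k$ are uniformly positive definite on the null spaces of $AX_k$.*

(A4) *There is $\delta_x>0$ such that every point returned by Step 6 satisfies $\theta_{k+1}\le\theta_k$ and $x_{k+1}^{(i)}\ge\min\{x_k^{(i)},\delta_x\}$ for all $i$.*

Some condition like (A4) is necessary, since Step 6 could otherwise move toward the boundary on its own. A similar one is used in [13]. It can always be met, for instance by returning $\hat x$. Assumption (A3) holds if the $W_k$ are positive semidefinite.

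A regular step gives $\theta_{k+1}=(1-\alpha_k)\theta_k$, so $\theta_k$ is nonincreasing. In particular the iterates are automatically bounded if the feasible set is.

In the next two lemmas we drop the index $k$ and write $s:=X^{-1}d$, with components $s_i$. All constants are independent of $k$.

**Lemma 1.** *Suppose Assumptions A hold. There is a constant $C$ such that $d=p+q$ with $Ap=0$, $\|X^{-1}p\|\le C$ and $\|q\|\le C\theta$, and such that*

$$|v^TX^{-1}(s-e)|\le C\|v\|\quad\text{whenever } Av=0. \tag{7}$$

*In particular, $|d^{(i)}|\le C(x^{(i)}+\theta)$ for all $i$.*

**Proof.** Let $q:=-X^2A^T(AX^2A^T)^{-1}c(x)$ and $p:=d-q$. For $A$ of full row rank, the matrices $DA^T(ADA^T)^{-1}$ are bounded over all positive diagonal $D$ [1, 5, 7]. Hence $q=O(\theta)$. We have $Ap=0$ and therefore $p^TX^{-2}q=0$. Multiplying the first row of (2) by $p^T$ gives

$$p^THp=-p^T(\nabla f+Wq)+\mu e^TX^{-1}p=O(\|X^{-1}p\|).$$

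By (A3), $X^{-1}p$ is bounded, and then so is $d$. The first row of (2) also reads $\mu X^{-1}(s-e)=-\nabla f-Wd-A^T\lambda^+$, which implies (7). □

The next lemma describes the step on a group of small components that is separated from the others by a gap.

**Lemma 2.** *Suppose Assumptions A hold. There is $\kappa_0\in(0,\frac12]$ with the following property. Let $\mathcal S$ be a nonempty index set, let $\theta\le\ell\le\kappa_0u$ and $0<u\le1$, and suppose that $x^{(i)}\le\ell$ for $i\in\mathcal S$ and $x^{(i)}\ge u$ for $i\notin\mathcal S$. Then*

$$\sum_{i\in\mathcal S}(1-s_i^2)\ge-\tfrac1{10}\qquad\text{and}\qquad\max_{i\in\mathcal S}s_i\ge0. \tag{8}$$

*If also $\theta\le\kappa_0\underline x$, then $s_i\ge0$ for all $i\in\mathcal S$.*

**Proof.** There are finitely many index sets, so we may fix $\mathcal S$. If no feasible point vanishes on $\mathcal S$, then $\max\{\theta(x),\max_{\mathcal S}x^{(i)}\}$ has a positive lower bound on bounded subsets of the nonnegative orthant. The hypotheses then cannot hold for small $\kappa_0$. So fix a feasible $\bar x$ that vanishes on $\mathcal S$.

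A null vector $v$ of $A$ can be replaced by one of norm $O(\|v_{\mathcal S}\|)$ that has the same components $v_{\mathcal S}$ in $\mathcal S$. For $i\notin\mathcal S$, Lemma 1 gives $s_i=O(1)$. Thus (7) yields

$$\sum_{i\in\mathcal S}\frac{v^{(i)}}{x^{(i)}}(s_i-1)=O\big(\|v_{\mathcal S}\|/u\big)\quad\text{whenever }Av=0. \tag{9}$$

First take $v=x+d-\bar x$. On $\mathcal S$ its components are $x^{(i)}(1+s_i)=O(\ell)$, so

$$\sum_{\mathcal S}(s_i^2-1)=O(\kappa_0).$$

Next take $v=\hat x-\bar x$. If all $s_i$ with $i\in\mathcal S$ were negative, the left side of (9) would be at most $-\min_i\hat x^{(i)}/\ell$. This is impossible for small $\kappa_0$, which proves (8).

Finally suppose $\theta\le\kappa_0\underline x$ and take $v=p$. We have $p_{\mathcal S}=O(\ell)$ and $X^{-1}q=O(\kappa_0)$, and the $s_i$ are bounded. Hence $\sum_{\mathcal S}s_i(s_i-1)=O(\kappa_0)$. The identity $(s_i-1)^2=2s_i(s_i-1)-(s_i^2-1)$ now gives $\sum_{\mathcal S}(s_i-1)^2=O(\kappa_0)$, and the last claim follows. □

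The value $1/2$ enters through the following inequality.

**Lemma 3.** *Let $\alpha\in(0,1)$, and let real numbers $s_i$, $i\in\mathcal S$, satisfy (8) and $\alpha s_i\ge-\frac12$. Then*

$$\sum_{i\in\mathcal S}\ln\frac{1+\alpha s_i}{1-\alpha}\ge\frac\alpha{10}.$$

**Proof.** If $\alpha>\frac12$, all terms are nonnegative and one is at least $\ln2$.

Let $\alpha\le\frac12$, and put $h:=2\alpha/(1-\alpha)\le2$ and $y_i:=(1+s_i)/2$. Then

$$\frac{1+\alpha s_i}{1-\alpha}=1+hy_i\ge\frac1{2(1-\alpha)}=\frac{2+h}4\ge\frac h2.$$

For $z>-1$ we have $\ln(1+z)\ge z-z^2/(2\min\{1,1+z\})$. Therefore

$$\ln(1+hy_i)\ge h(y_i-y_i^2)=\tfrac h4(1-s_i^2).$$

For an index with $s_i\ge0$ we have the better estimate

$$\ln(1+hy_i)\ge\ln(1+\tfrac h2)\ge\tfrac h3\ge\tfrac h4(1-s_i^2)+\tfrac h{12}.$$

The sum is thus at least $h(\frac1{12}-\frac1{40})\ge\alpha/10$. □

### 3.2 Distance to the Boundary

The set of small components can change from one iteration to the next. We therefore use a potential that selects the relevant set by itself.

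**Lemma 4.** *Suppose Assumptions A hold, $\tau\le\frac12$, and $0<\theta_k\to0$. Then $\theta_k/\underline x_k\to0$.*

**Proof.** Fix $M\ge\max\{8C,\,16(1+C)/\kappa_0\}$, with $C$ from Lemma 1. Define

$$V_{\mathcal S}(x):=\sum_{j=1}^{|\mathcal S|}j\ln M-\sum_{i\in\mathcal S}\ln\frac{x^{(i)}}{\theta(x)},\qquad V_k:=\max_{\mathcal S}V_{\mathcal S}(x_k),$$

where the empty set gives the value $0$. For restoration iterations put $\alpha_k:=1-\theta_{k+1}/\theta_k$. Then $\theta_{k+1}=(1-\alpha_k)\theta_k$ for all $k$, and so $\sum_k\alpha_k=\infty$. We claim that for large $k$

$$V_{k+1}\le\max\{0,\ V_k-\alpha_k/10\}. \tag{10}$$

Suppose $V_{k+1}>0$ is attained by $\mathcal S$, and let $j:=|\mathcal S|$. Comparison with the sets that have one index fewer or one index more shows that

$$x_{k+1}^{(i)}\le M^j\theta_{k+1}\quad(i\in\mathcal S),\qquad x_{k+1}^{(i)}\ge M^{j+1}\theta_{k+1}\quad(i\notin\mathcal S). \tag{11}$$

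It suffices to prove $V_{\mathcal S}(x_k)-V_{\mathcal S}(x_{k+1})\ge\alpha_k/10$. There are three cases.

*Restoration.* For large $k$, (11) and (A4) imply that no component in $\mathcal S$ decreases. The difference is then at least $-\ln(1-\alpha_k)\ge\alpha_k$.

*Regular step with $\alpha_k\ge\frac34$.* Since $x_{k+1}\ge x_k/2$, every ratio $x^{(i)}/\theta$ at least doubles.

*Regular step with $\alpha_k<\frac34$.* For $i\in\mathcal S$ we have $x_k^{(i)}\le2M^j\theta_k=:\ell$. For $i\notin\mathcal S$, Lemma 1 and (11) give

$$(1+C)x_k^{(i)}+C\theta_k\ge M^{j+1}\theta_k/4,\qquad\text{so}\qquad x_k^{(i)}\ge\frac{M^{j+1}\theta_k}{8(1+C)}=:u.$$

Here $\theta_k\le\ell\le\kappa_0u$, and $u\le1$ for large $k$. Lemmas 2 and 3 give the required decrease.

This proves (10). It follows that $V_k=0$, and hence $\underline x_k\ge M\theta_k$, for all large $k$. Since $M$ can be taken arbitrarily large, the lemma follows. □

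**Theorem 1.** *Suppose Assumptions A hold and $\tau\le\frac12$. Then $\inf_k\underline x_k>0$ and $\theta_k\to0$, and some limit point of $\{x_k\}$ is a KKT point of (1).*

**Proof.** Once $\inf_k\underline x_k>0$ is known, the hypotheses of Theorem A follow from Assumptions A and Lemma 1, and it gives the other claims.

If $\theta_k=0$ for some $k$, all later iterates are feasible. They satisfy $m_k=-d_k^TH_kd_k<0$ and $\alpha_k^{\min}=0$, so all later steps are accepted through (4) and (5). If $\theta_k$ has a positive limit, then (6a) holds only finitely often, and all other iterations satisfy (5) with $m_k<0$, or (6b). In both cases $\varphi_\mu(x_k)$ is eventually nonincreasing, and (A2) gives $\inf_k\underline x_k>0$.

There remains the case $0<\theta_k\to0$. By Lemma 4 we have $\theta_k\le\kappa_0\underline x_k$ for large $k$. Consider such a regular iteration with $\underline x_k\le\kappa_0^n$. Among the $n$ open intervals

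$$(\kappa_0^{-j}\underline x_k,\ \kappa_0^{-j-1}\underline x_k),\qquad j=0,\dots,n-1,$$

there is one, say $(\ell,u)$, that contains no component of $x_k$. By the last claim of Lemma 2, no component of size at most $\ell$ decreases. The other components remain at least $u/2\ge\underline x_k$. Hence $\underline x_{k+1}\ge\underline x_k$.

Together with (3) and (A4), this shows $\underline x_{k+1}\ge\min\{\underline x_k,\ \kappa_0^n/2,\ \delta_x\}$ for all large $k$. □

**Remark 1.** The proof uses $\tau\le\frac12$ only in iterations with $\theta_k>0$ and $\alpha_k<1$. A larger value may still be used at feasible iterates and for deciding whether the full step is allowed.

## 4 Convergence to the Boundary for $\tau>1/2$

Throughout this section $\tau\in(\frac12,1)$ is fixed.

### 4.1 The Rescaled Iteration

Near a degenerate vertex we will write the small components of the iterate as $t(a+Bw)$, where $t>0$ and $B$ has full column rank. For $\xi:=a+Bw>0$ and $\Xi:=\operatorname{diag}(\xi)$ define

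$$N(w):=\arg\min_v\|\Xi^{-1}Bv-e\|,\qquad y:=\Xi^{-1}BN(w),\qquad\omega:=-\min_iy^{(i)}. \tag{12}$$

Thus $N$ is the Newton direction for $-\sum_i\ln\xi^{(i)}$. We show in Section 4.4 that, up to a small error, Algorithm I shrinks $t$ and maps

$$w\ \mapsto\ w+\hat h(\omega)N(w),\qquad\hat h(\omega):=\frac{2\tau}{1-\tau+2\omega}. \tag{13}$$

We need a compact set that (13) maps into its interior. For strict feasibility, the range of $B$ must also contain a vector $z>0$.

These two requirements conflict. The normal equations give $\sum_iz^{(i)}(1-y^{(i)})/\xi^{(i)}=0$, so $y^{(i)}\ge1$ for some $i$. For step lengths above $2$, some component of $\xi$ therefore triples in each step. When $\tau$ is near $\frac12$, however, the components can fall only by factors near $1$. They must follow a long sawtooth, and we will generate it by a slow rotation.

### 4.2 Rotating Waves

We first keep the step length $h>2$ fixed and allow a continuum of components. Put

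$$R_*:=(1-\tau)(1+h/2).$$

**Families.** A *family* on a real vector space $E$ is a compactly supported finite measure $Q$ on the affine functions $\xi:E\to\mathbb R$. We consider points $w$ where all functions in the support are positive and the matrix $G:=\int\nabla\xi\nabla\xi^T\xi^{-2}\,dQ$ is nonsingular. The Newton direction $N(w)$ is defined by

$$\int(1-y_\xi)\frac{\nabla\xi}{\xi}\,dQ=0,\qquad y_\xi:=\frac{\nabla\xi^TN(w)}{\xi(w)}, \tag{14}$$

and we set $\Phi(w):=w+hN(w)$.

New variables are added as follows. Let $Q'$ be a family in the variables $(w,r)$ for which $G_r:=\int\nabla_r\xi\nabla_r\xi^T\xi^{-2}\,dQ'$ is nonsingular. Write down (14) for $Q+\epsilon Q'$ and divide the rows belonging to $r$ by $\epsilon$. At $\epsilon=0$ the resulting linear system is block triangular and nonsingular. So the map $\Phi_\epsilon$ of this family extends smoothly to $\epsilon=0$, with

$$\Phi_0(w,r)=(\Phi(w),\ r+hu).$$

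Here $u=u(w,r)$ is determined by

$$\int(1-y_\xi)\frac{\nabla_r\xi}{\xi}\,dQ'=0,\qquad y_\xi=\frac{\nabla_w\xi^TN(w)+\nabla_r\xi^Tu}{\xi}. \tag{15}$$

Differentiating (15) with respect to $r$ gives

$$\partial_r(r+hu)=(1-h)I+2hG_r^{-1}\int y_\xi\nabla_r\xi\nabla_r\xi^T\xi^{-2}\,dQ'. \tag{16}$$

**Waves.** Let $E$ be $\mathbb C^J$ or $\mathbb C^J\times\mathbb R$. Let $T_\psi$ multiply the $j$-th complex coordinate $w_j$ by $e^{ij\psi}$ and fix the real coordinate. All families in this subsection are invariant under $\xi\mapsto\xi\circ T_\psi$, so $\Phi$ commutes with $T_\psi$.

On the slice $\Sigma:=\{w:w_1\text{ is real and positive}\}$ write $\Phi(w)=T_{\vartheta(w)}\bar\Phi(w)$ with $\bar\Phi(w)\in\Sigma$. We call $w^*\in\Sigma$ a *wave* with *angle* $\sigma:=\vartheta(w^*)$ if

(W1) $\bar\Phi(w^*)=w^*$, and $D\bar\Phi(w^*)$ has spectral radius less than $1$;

(W2) all complex coordinates of $w^*$ are nonzero;

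(W3) $\xi(\Phi(w^*))>R_*\,\xi(w^*)>0$ for all $\xi$ in the support.

By the implicit function theorem, a wave persists under small smooth perturbations of the map that commute with $T_\psi$. In particular, a wave of $\Phi_0$, with (W3) required on the supports of both $Q$ and $Q'$, yields a nearby wave of $Q+\epsilon Q'$ for small $\epsilon>0$.

**Profiles.** The *profile* of $\xi$ is $P(\psi):=\xi(T_\psi w^*)$. By (W2), every real trigonometric polynomial $P$ of degree at most $J$ is the profile of an affine function $\xi^P$ on $\mathbb C^J$. For positive $P$ and a given angle $\sigma$ we write

$$R(\psi):=\frac{P(\psi+\sigma)}{P(\psi)},\qquad y:=\frac{R-1}h,\qquad S:=\frac{1-y}P.$$

We call $P$ *admissible* if $R>R_*$ everywhere. At $w^*$, the value of $y_\xi$ for $\xi=\xi^P\circ T_\psi$ is $y(\psi)$.

**Choice of $h$.** For $P_\rho:=1+\rho\cos\psi$ let

$$\Lambda(\rho,\sigma,h):=1-h+2h\,\frac{\langle yP_\rho^{-2}\rangle}{\langle P_\rho^{-2}\rangle}.$$

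For $\sigma=\pi$ and $h=2$ we have $y=1/P_\rho-1$, so $\Lambda=-1+6\rho^2+O(\rho^4)$. Also $R_*\to2(1-\tau)<1$ as $h\to2$. Hence there are $0<\rho_-<\rho_+<1$ and $\nu_1\in(0,\pi)$ such that, for all $h$ close to $2$,

$$|\Lambda|<1\quad\text{and}\quad\frac{1-\rho}{1+\rho}>R_*\qquad\text{for }\rho\in[\rho_-,\rho_+],\ |\sigma-\pi|<\nu_1. \tag{17}$$

**Lemma 5.** *For $h>2$ close to $2$, there is a family on $\mathbb C$ with a wave of angle $\pi$.*

**Proof.** Take the functions $1+\operatorname{Re}(e^{i\psi}w_1)$ with $\psi$ uniformly distributed. With $\rho=|w_1|$, their mean barrier is

$$F(\rho)=\rho^2/4+3\rho^4/32+O(\rho^6).$$

The Newton direction is $-g(\rho)w_1$, where $g=F'/(\rho F'')=1-\frac32\rho^2+O(\rho^4)$ is analytic. The equation $hg(\rho)=2$ has a positive solution that tends to $0$ as $h\downarrow2$, and there $\Phi(w_1)=-w_1$. The reduced map $\rho\mapsto\rho(hg(\rho)-1)$ has derivative $1+h\rho g'(\rho)\in(0,1)$ at this point. Condition (W3) holds because $\rho$ is small. □

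We now fix $h\in(2,3)$ so close to $2$ that (17) and Lemma 5 hold and that

$$p_*:=\sqrt{\frac{h-2}{h+2}}<\min\Big\{\frac25,\ \frac{1-R_*}{1+R_*}\Big\}. \tag{18}$$

The next lemma adds one harmonic to a wave.

**Lemma 6.** *Let $j\ge2$, and suppose a family on $\mathbb C^{j-1}$ has a wave with $|\sigma-\pi|<\nu_1$. Then there are families on $\mathbb C^j$ that have waves with angles arbitrarily close to $\sigma$.*

**Proof.** For the profile $P_\rho$ we have $S=(1+1/h)/P_\rho-P_\rho(\psi+\sigma)/(hP_\rho^2)$. The coefficient $\hat S_j$ is analytic in $\rho\in(-1,1)$, and expansion in $\rho$ gives

$$\hat S_j=(-\rho/2)^j\big[1-j(1-e^{i\sigma})/h\big]+O(\rho^{j+1}).$$

The bracket is not real if $\sigma\ne\pi$, and it is negative if $\sigma=\pi$. So we can choose $\rho\in[\rho_-,\rho_+]$ with $\hat S_j\ne0$.

Let $r\in\mathbb C$ be the new $j$-th coordinate. Let $Q'$ consist of the functions

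$$1+\frac\rho{w_1^*}\operatorname{Re}(e^{i\psi}w_1)+\operatorname{Re}(e^{i\chi}r),$$

with density $1+\eta\cos(\chi-j\psi)$ relative to the uniform distribution of $(\psi,\chi)$. This family is invariant. Averaging over $\chi$ in (15) gives

$$u(w^*,0)=\eta\,\hat S_j/\langle P_\rho^{-2}\rangle.$$

For $\eta=0$, the point $(w^*,0)$ is thus fixed by the reduced map of $\Phi_0$, and (16) equals $\Lambda I$. The derivative of the reduced map is block triangular, with diagonal blocks $D\bar\Phi(w^*)$ and $\Lambda e^{-ij\sigma}$. By (17), conditions (W1) and (W3) hold.

For small $\eta>0$ the fixed point moves to $(w^*,r(\eta))$, where

$$r(\eta)=\frac{h\eta\,\hat S_j}{(e^{ij\sigma}-\Lambda)\langle P_\rho^{-2}\rangle}+O(\eta^2)\ne0.$$

So (W2) holds as well. Fix such an $\eta$ and take $\epsilon>0$ small. □

A wave of angle $\pi$ only alternates between two points. With two harmonics it can be made to drift.

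**Lemma 7.** *For every $\nu_0>0$ there is a family on $\mathbb C^2$ that has a wave with $0<|\sigma-\pi|<\nu_0$.*

**Proof.** Lemmas 5 and 6 give a family $Q$ on $\mathbb C^2$ with a wave satisfying $|\sigma-\pi|<\nu_0$. We may assume $\sigma=\pi$.

For an admissible $P$ of degree at most $2$, let $Q^P$ be the uniform distribution on the functions $\xi^P\circ T_\psi$. For small $\epsilon>0$ the family $Q+\epsilon Q^P$ has a wave with some angle $\sigma(\epsilon)$. We show that $\sigma'(0)\neq0$ for a suitable $P$.

By (14), $\partial_\epsilon\Phi(w^*)=hG^{-1}\int(1-y_\xi)\nabla\xi/\xi\,dQ^P$. Applied to a vector $v\in\mathbb C^2$, the integral equals $2\operatorname{Re}\sum_j\overline{\hat S_j}\hat P_jv_j/w_j^*$. Hence $\partial_\epsilon\Phi(w^*)$ is the image of

$$\mathcal M(P):=\big(\hat S_1\overline{\hat P_1},\ \hat S_2\overline{\hat P_2}\big)$$

under an invertible real-linear map that does not depend on $P$. Let $(g_\Sigma,g_\psi)$ be the components of $\partial_\epsilon\Phi(w^*)$ in the local coordinates $(\bar w,\psi)\mapsto T_\psi\bar w$. Then

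$$\sigma'(0)=g_\psi+D\vartheta\,(I-D\bar\Phi)^{-1}g_\Sigma .$$

This is a nonzero linear functional of $\mathcal M(P)$. It therefore suffices to prove that the vectors $\mathcal M(P)$ span $\mathbb C^2$ over the reals.

Put $\kappa:=2/h\in(\frac23,1)$. Write $P=U+V$, where $U(\psi+\pi)=U(\psi)$ and $V(\psi+\pi)=-V(\psi)$. Then $y=-\kappa V/P$, and

$$S=\sum_{l\ge0}(1-\kappa l)(-V)^l/U^{l+1}. \tag{19}$$

All profiles close to the constant $1$ are admissible. For $P_\rho$ with small $\rho>0$, (19) gives

$$\hat S_1=-\tfrac12(1-\kappa)\rho+O(\rho^3),\qquad \hat S_2=\tfrac14\big[(1-2\kappa)\rho^2+(1-4\kappa)\rho^4\big]+O(\rho^6).$$

Even profiles have real $\mathcal M$. Thus $\mathcal M(P_\rho)$ is a nonzero real multiple of $(1,0)$. For small $t\ne0$, the vector $\mathcal M(P_\rho+t\cos2\psi)$ is real with nonzero second entry. So the span contains $\mathbb R^2$.

The span also contains the derivative of $\mathcal M(P_\rho+t\sin2\psi)$ at $t=0$. Its imaginary part is

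$$\Big(-\tfrac\rho2\langle\partial_US\,\sin2\psi\,\sin\psi\rangle,\ \ \tfrac12\hat S_2\Big).$$

The part of $\partial_US$ that is odd in $V$ is $2(1-\kappa)\rho\cos\psi+4(1-3\kappa)\rho^3\cos^3\psi+O(\rho^5)$, and the even part does not contribute. The vector above therefore equals

$$\rho^2\Big(-\frac{1-\kappa}4,\ \frac{1-2\kappa}8\Big)+\rho^4\Big(-\frac{1-3\kappa}4,\ \frac{1-4\kappa}8\Big)+O(\rho^6).$$

The two coefficient vectors are linearly independent, since $(1-\kappa)(1-4\kappa)-(1-2\kappa)(1-3\kappa)=-2\kappa^2\neq 0$. So the span contains $i\mathbb R^2$ too. □

We can now add the variable that will provide the vector $z$.

**Lemma 8.** *There is a family on some $\mathbb C^J\times\mathbb R$ that has a wave, and in which every function has a nonnegative coefficient for the real coordinate $r$.*

**Proof.** Choose $\beta>0$ with $e^{-\beta}>R_*$. By Lemma 7 there is a wave on $\mathbb C^2$ for which $\nu:=|\sigma-\pi|$ lies in $(0,\nu_1)$ and is so small that

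$$(1-e^{-\beta})\,e^{\beta(\pi/\nu-1)}>1+h. \tag{20}$$

Suppose $\sigma=\pi+\nu$; otherwise replace $\psi$ by $-\psi$ in the following function. Let $Y_0(\psi):=e^{-\beta\psi/\nu}$ on $[0,\pi)$, extended with period $\pi$. Its ratio $R$ equals $e^{-\beta}$ on $[0,\pi-\nu)$ and $e^{\beta(\pi/\nu-1)}$ on $[\pi-\nu,\pi)$.

For $l=1,2$, the second interval carries at least the fraction $1-e^{-\beta}$ of $\int_0^\pi Y_0^{-l}$. So (20) gives $\langle RY_0^{-l}\rangle>(1+h)\langle Y_0^{-l}\rangle$.

The Fejér means of $Y_0$ keep its positive upper and lower bounds and the inequality $Y_0(\psi+\sigma)\ge e^{-\beta}Y_0(\psi)$, and they converge almost everywhere. Hence there is an admissible trigonometric polynomial $Y$, of degree at most $J$ for some $J\ge2$, whose function $y$ satisfies

$$\langle(y-1)Y^{-1}\rangle>0\qquad\text{and}\qquad\langle(y-1)Y^{-2}\rangle>0. \tag{21}$$

These properties survive small changes of $\sigma$. Repeated use of Lemma 6 therefore gives a family $Q$ on $\mathbb C^J$ with a wave $w^*$ for whose angle they hold.

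Let $Q'$ be the uniform distribution on the functions $\xi^Y(T_\psi w)+r$, plus a mass $q$ at the function $1+Zr$. By (21) we can choose $q,Z>0$ such that

$$qZ=\langle(y-1)Y^{-1}\rangle,\qquad qZ^2=\frac{2h}{h-1}\langle yY^{-2}\rangle-\langle Y^{-2}\rangle .$$

The first equation says that $u(w^*,0)=0$ in (15). The second says that the derivative (16) vanishes there. So $(w^*,0)$ is a wave of $\Phi_0$, and $Q+\epsilon Q'$ has the required properties for small $\epsilon>0$. □

### 4.3 A Trapping Region

We now restore the step length rule in (13) and pass to finitely many components.

**Lemma 9.** *There are $a\in\mathbb R^n$, a matrix $B$ of full column rank whose range contains a vector $z>0$, and a nonempty compact set $K$ such that, in the notation (12), every $w\in K$ satisfies*

$$a+Bw>0,\qquad\omega>0,\qquad\hat h(\omega)>2,\qquad e^Ty<n/2,\qquad w+\hat h(\omega)N(w)\in\operatorname{int}K. \tag{22}$$

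**Proof.** Start from the family and the wave $w^*$ of Lemma 8. Add an independent variable $p\in\mathbb R$ and the functions $1\pm p$ with unit masses. The Newton direction for $w$ is unchanged. The one for $p$ is $-pg_0(p)$, where $g_0(p):=(1-p^2)/(1+p^2)$. By (18), $hg_0(p_*)=2$.

We also include two functions $1\pm bp$ with zero mass, where $bp_*=(1-R_*)/(1+R_*)$. They affect $\omega$ but not $N$. By (18), $b>1$.

At $(w^*,p_*)$, a step of length $h$ multiplies $1+bp$ by exactly $R_*$. By (W3) and $b>1$, it multiplies all other functions by larger factors. Hence at this point $\omega=(1-R_*)/h>0$, and substitution gives $\hat h(\omega)=h$. Near the set $\{T_\psi w^*\}\times\{\pm p_*\}$ we have

$$\omega=\frac{b|p|\,g_0(p)}{1+b|p|}.$$

Thus (13) acts on $|p|$ by

$$|p|\mapsto|p|\Big(\frac{2\tau}{\Gamma(|p|)}-1\Big),\qquad\Gamma(p):=\frac{1-\tau}{g_0(p)}+\frac{2bp}{1+bp}.$$

We have $\Gamma(p_*)=\tau$, so the derivative at $p_*$ is $1-2p_*\Gamma'(p_*)/\Gamma(p_*)$. Each of the two summands of $\Gamma$ has logarithmic derivative in $(0,1/p)$ for $0<p\le\frac25$. The derivative therefore lies in $(-1,1)$.

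The map (13) commutes with $T_\psi$ and with $p\mapsto-p$. Its reduction to $\Sigma\times(0,\infty)$ has the fixed point $(w^*,p_*)$. The derivative there is block triangular and has spectral radius less than $1$. In a suitable norm, every small closed ball around the fixed point is thus mapped into its interior.

Let $K$ be the union of the images of such a ball under the symmetries. Then (13) maps $K$ into $\operatorname{int}K$. If the ball is small enough, all functions are positive on $K$, and $\omega>0$ and $\hat h(\omega)>2$ there.

Next add the constant function $1$, for which $y_\xi=0$. Give it so large a mass that the mean of $y_\xi$ is less than $\frac12$ on $K$. This changes neither $N$ nor $\omega$. Normalize the total mass to $1$.

Finally choose lists of $n$ functions, consisting of $1\pm bp$ and functions in the support, whose empirical distributions converge weakly to this measure as $n\to\infty$. Add $r/n$ to every function in the list, and write the list as $a+Bw$, where $w$ now collects all variables. The column of $B$ that belongs to $r$ is positive. The matrix $G$, the direction $N$, the number $\omega$ and the mean of $y$ all converge uniformly on $K$. So for large $n$ the matrix $B$ has full column rank and (22) holds. □

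### 4.4 Failure from an Open Set of Starting Points

**Theorem 2.** *For every $\tau\in(\frac12,1)$ there are constraints satisfying (A1), with a bounded feasible set and a vertex $\bar x$, that have the following property. Let $f$ be any twice continuously differentiable function, let $\mu,M_W>0$, and let the other constants of Algorithm I be arbitrary with $\gamma_\theta\le\frac12$. Then there is a nonempty open set of starting points from which, for any symmetric matrices $W_k$ with $\|W_k\|\le M_W$:*

(i) *the first trial step is always accepted, $\alpha_k>\frac12$, and the restoration phase is never invoked;*

(ii) *Assumptions A hold;*

(iii) *$\|x_k-\bar x\|=O(2^{-k})$ and $\varphi_\mu(x_k)\to+\infty$.*

*For a suitable linear $f$, the vertex $\bar x$ is the unique maximizer of $f$ over the feasible set.*

**Proof.** Take $a$, $B$, $z$ and $K$ from Lemma 9. The variables are $x=(x',x'')\in\mathbb R^n\times\mathbb R$, and the constraints are

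$$x'\in\operatorname{range}B,\qquad e^Tx'+x''=1,$$

written as independent linear equations. A small multiple of $z$ gives a strictly feasible point. The feasible set is bounded, and its vertex $\bar x:=(0,1)$ is the unique maximizer of $x''$.

By compactness there is $\epsilon>0$ such that the conditions (22) hold with uniform margins on $K$ when $a$ is replaced by any $\tilde a$ with $\|\tilde a-a\|<\epsilon$, and $N(w)$ by any $v$ with $\|v-N(w)\|<\epsilon$. Here $N$ is formed with $\tilde a$, and $y$ and $\omega$ are formed with $\tilde a$ and $v$. Let $C_1$ bound $|2e^TBv|$ for all these $v$. For small $t_0>0$ consider the set

$$\mathcal U:=\{x:\ x'=t(\tilde a+Bw),\ \ 0<t<t_0,\ \ \|\tilde a-a\|<\epsilon,\ \ w\in K,\ \ |x''-1|<C_1t_0\}.$$

It has nonempty interior, and on it $\theta=O(t_0)<\min\{\theta_{\rm inc},\theta_{\max}\}$. Its points are infeasible, because $\tilde a\in\operatorname{range}B$ would give $\Xi^{-1}BN(w)=e$, contrary to $\omega>0$.

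*The direction.* Let $x\in\mathcal U$. A null vector $v$ of the constraint matrix satisfies $\|v\|=O(t_0)\|X^{-1}v\|$. Hence $v^THv\ge\frac\mu2\|X^{-1}v\|^2$ for small $t_0$, which gives (A3). So $d$ is the unique minimizer of $\nabla\varphi_\mu^Td+\frac12d^THd$ over the vectors

$$d'=-x'+2tBv,\qquad d''=1-x''-2te^TBv.$$

Up to a constant, the barrier terms of $x'$ contribute $2\mu\|\Xi^{-1}Bv-e\|^2$ to this objective. The remaining terms form a quadratic function of $tv$ with bounded coefficients. Therefore $v=N(w)+O(t_0)$ and $d=O(t_0)$.

*The step size.* With $y=\Xi^{-1}Bv$, the scaled step for $x'$ is $2y-e$, and the one for $x''$ is $O(t_0)$. Thus

$$\alpha:=\alpha^{\max}=\frac\tau{1+2\omega},\qquad\frac{2\alpha}{1-\alpha}=\hat h(\omega)>2.$$

In particular $\frac12<\alpha<1$. The trial point is given by

$$x'+\alpha d'=(1-\alpha)t\,\big(\tilde a+B(w+\hat h(\omega)v)\big),$$

$$x''+\alpha d''-1=(1-\alpha)(x''-1)-2\alpha te^TBv.$$

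It lies in $\mathcal U$, with the same $\tilde a$ and with $t$ replaced by $(1-\alpha)t$.

*Acceptance.* By (22),

$$\nabla\varphi_\mu(x)^Td=\mu(n-2e^Ty)+O(t_0)>0.$$

So the switching condition fails, and $\alpha^{\min}=\gamma_\alpha\gamma_\theta<\alpha$. The trial point has constraint violation $(1-\alpha)\theta(x)<(1-\gamma_\theta)\theta(x)$. It satisfies (6a). By induction its constraint violation is also smaller than that of every pair in the filter, so it is accepted.

This proves (i) and (ii). Both $t$ and $\theta$ are at least halved in each iteration, which gives (iii). □

**Remark 2.** No trial step is rejected in these runs, so second order corrections are never computed. The KKT residual $\|\nabla\varphi_\mu(x_k)+A^T\lambda\|$ tends to infinity uniformly in $\lambda$, as one sees by multiplying with the null vector $(z,-e^Tz)$. An outer loop that waits for this residual to become small would never reduce $\mu$.

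**Remark 3.** In [12] it is suggested to invoke restoration whenever $\sigma_{\min}(A_kX_k)\le b_3\theta_k$ for a constant $b_3$. Along each run of Theorem 2 the ratio $\underline x_k/\theta_k$ is bounded away from zero, so this test is never triggered if $b_3$ is small enough.

## 5 Two Explicit Examples

### 5.1 A Linear Program with Five Variables

The proof of Theorem 2 gives no useful bound on the dimension. For the customary value $\tau=0.99$, an oscillation of period two already produces a failing run. We do not claim that this run is stable.

Put $\alpha:=85/99$, $\kappa:=(1-\alpha)/\alpha=14/85$ and $\rho_1:=1301/1499$. For $j=1,2$ write $p_j:=2\kappa\rho_j^2/(1-\rho_j^2)$. Then $p_1\approx1.0057$. Define $\rho_2\approx0.7238$ through the smaller root $p_2\approx0.3625$ of

$$p_1(p_1+\kappa-1)+p_2(p_2+\kappa-1)=0. \tag{23}$$

The numbers $z_1:=(1-p_2)/(1-\rho_2^2)$ and $z_2:=(p_1-1)/(1-\rho_1^2)$ are positive. Consider

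$$\begin{aligned}\min\ \ &\mu x^{(5)}\\ \text{s.t. }\ &\rho_2(x^{(1)}-x^{(2)})=\rho_1(x^{(3)}-x^{(4)}),\\ &z_2(x^{(1)}+x^{(2)})=z_1(x^{(3)}+x^{(4)}),\\ &e^Tx=1,\qquad x\ge0.\end{aligned}$$

In the first four variables, the first two equations describe the span of $\varrho:=(\rho_1,-\rho_1,\rho_2,-\rho_2)$ and $z:=(z_1,z_1,z_2,z_2)$. So (A1) holds.

We claim that for $W_k=0$, $\gamma_\theta\le\frac12$ and small $t>0$, Algorithm I generates

$$x_k=\big(t(1-\alpha)^k(e+(-1)^k\varrho),\ 1\big).$$

These points converge to the maximizer $(0,0,0,0,1)$.

By symmetry it suffices to check $k=0$. Take $d^{(5)}=0$, and $d'=-x'-2t\kappa\varrho$ in the first four variables. Then $x_0+d$ satisfies the equality constraints. With $y^{(i)}:=-\kappa\varrho^{(i)}/(1+\varrho^{(i)})$ and $S^{(i)}:=(1-y^{(i)})/(1+\varrho^{(i)})$, we have

$$\nabla\varphi_\mu+Hd=(-2\mu S/t,\ 0).$$

This vector is orthogonal to the null space of the constraints, because

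$$\varrho^TS=\sum_j\frac{p_j(p_j+\kappa-1)}\kappa=0,\qquad z^TS=\sum_j\frac{2z_j(1-p_j)}{1-\rho_j^2}=0.$$

So $d$ solves (2). Rule (3) gives $\alpha^{\max}=0.99/(1+2\kappa\rho_1/(1+\rho_1))=\alpha$, and $x_0+\alpha d=x_1$. Finally $m_0=\mu(4-2p_1-2p_2)>0$, so the step is accepted as in the proof of Theorem 2.

### 5.2 Nonlinear Constraints

Theorem 1 does not extend to nonlinear constraints under the Mangasarian–Fromovitz condition. In the following example one variable has no bound and no barrier term, as is permitted in [12].

**Proposition 1.** *For every $\tau\in(0,1)$ there are $\bar\gamma>0$ and a problem with three variables, a convex coercive $C^2$ objective and one $C^3$ equality constraint, with the following properties. The Mangasarian–Fromovitz condition holds at all feasible points. For all $\mu>0$ and $\gamma_\theta\le\bar\gamma$ there is a starting point from which Algorithm I, with exact Hessians, accepts every first trial step and converges to a feasible point, while $\varphi_\mu(x_k)\to+\infty$.*

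**Proof.** For $\alpha\ge0$ let $\beta>1$ solve $\beta^2-\beta+1=(1+\alpha)/(1-\tau)$, and put $r:=(1-\tau)\beta$. For $\alpha=0$ we have $r=\beta/(\beta^2-\beta+1)<1$. So we can fix $\alpha\in(0,1)$ with $r<(1-\alpha)^3$. Set $\bar\gamma:=\alpha$.

Let $x_k:=r^k(\beta,1)$ for even $k$ and $x_k:=r^k(1,\beta)$ for odd $k$. Put $d_k:=(x_{k+1}-x_k)/\alpha$ and $w_k:=(1-\alpha)^k$. The difference $b_k$ of the two components of $x_k+d_k$ equals $b_0(-r)^k$.

Define $g(w):=\sum_kb_k\chi(w/w_k)$. Here $\chi$ is a smooth function that equals $1$ near $1$, with support so short that the terms have disjoint supports. Since $r<(1-\alpha)^3$, the function $g$ is $C^3$. The problem is

$$\min\ \tfrac12w^2+\sum_{i=1}^2\max\{0,x^{(i)}-1\}^3\quad\text{s.t.}\quad x^{(1)}-x^{(2)}=g(w),\quad x\ge0.$$

The constraint gradient never vanishes, and the direction $(1,1,0)$ shows that the Mangasarian–Fromovitz condition holds.

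Start at $(x_k,w_k)$ for a large $k$. The function $g$ is constant near each $w_k$, so the $w$-component of the solution of (2) is $-w_k$. The vector $d_k$ satisfies the linearized constraint. For even $k$ its scaled components obey $1+\alpha s_1=r/\beta=1-\tau$ and $1+\alpha s_2=r\beta$. Hence

$$\alpha r^k\sum_{i=1}^2\frac{s_i-1}{x_k^{(i)}}=\frac{1+\beta}\beta\Big[(1-\tau)(\beta^2-\beta+1)-(1+\alpha)\Big]=0.$$

This is the remaining condition in (2), and odd $k$ are symmetric. So $(d_k,-w_k)$ is the search direction, and $\alpha_k^{\max}=\alpha\ge\alpha_k^{\min}$.

From $r(\beta+1/\beta)=1+\alpha+r$ we obtain, for large $k$,

$$m_k=\mu(1-\alpha-r)/\alpha-w_k^2>0.$$

Moreover $\theta_k=|d_k^{(1)}-d_k^{(2)}|>0$, and $\theta_{k+1}=r\theta_k<(1-\gamma_\theta)\theta_k$. Every step is therefore accepted through (6a), and the iterates converge to the origin. □

## 6 Conclusions

For linear constraints with a strictly feasible point and the primal barrier Hessian, the value $\tau=1/2$ separates two kinds of behavior of the line search filter barrier method. Up to this value, under Assumptions A, global convergence needs no linear independence of the active constraints. Above it, when $\gamma_\theta\le1/2$, a degenerate vertex can attract an open set of starting points regardless of the objective. For nonlinear constraints and small $\gamma_\theta$, no choice of $\tau$ allows linear independence to be replaced by the Mangasarian–Fromovitz condition.

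We have not determined the threshold in a fixed dimension, nor whether primal-dual steps have a threshold of the same kind.
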